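# Test-Data Piling Characterizes Perfect HDLSS Classification under Arbitrary Covariance Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strongly spiked covariance models, the piling of independent test data permits perfect classification from a fixed number of observations as the dimension grows. We determine exactly when perfect classification is possible for two Gaussian classes with arbitrary means and arbitrary covariance matrices. The result covers every fixed pair of sample sizes and every rule that is invariant under rigid motions. Perfect classification is possible if and only if the test data of one class pile on a polynomial of bounded degree in the pairwise distances. This happens if and only if the sum of three explicit indices diverges. The indices measure differences in mean, in tail eigenvalues and in covariance shape. We also give a data-splitting rule that requires no knowledge of the populations. With $2n+1$ observations per class, it is perfect whenever any invariant rule is perfect with $n$ observations in total. For spiked models we evaluate the criterion exactly, and find that repeated principal angles between the leading eigenspaces can lower the required sample size.

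## 1. Introduction

In the High-Dimension Low-Sample-Size (HDLSS) regime of Hall, Marron and Neeman (2005), the dimension $p$ grows and the number of training observations does not. The misclassification probability can nevertheless tend to zero. Ahn and Marron (2010) studied directions on which the training data collapse to one point per class. Chang, Ahn and Jung (2021) found directions on which independent test data do so, a phenomenon called *second data piling*.

Kim, Ahn and Jung (2022) asked whether perfect classification remains achievable when the classes have different covariance matrices. They showed that it does when each class has finitely many spikes of order at most $p$, the other eigenvalues are bounded, and the mean difference has a component of order $p^{1/2}$ outside the leading eigenspaces.

This is a sufficient condition within one family of models. It leaves open which pairs of populations can be classified perfectly, how many observations are needed, and whether anything other than piling can succeed. We settle these questions for Gaussian classes.

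Suppose that there are $n_k$ training observations from class $k$, put $n=n_1+n_2$, and let $Y$ be an independent test observation. Write $\mathbb P_k$ and $\mathbb E_k$ when $Y$ belongs to class $k$. Let $\mathbf D$ be the array of squared distances among the $n+1$ points. A rule is *invariant* if it is a possibly randomized function of $\mathbf D$, or equivalently if it is unchanged by rigid motions of the data. The rules of the papers above are invariant. So are ridged discriminant rules, distance-weighted discrimination, and support vector machines with linear or radial kernels.

**Definition 1.1 (Perfect Classification).** Let
$$\varepsilon^*=\inf_\phi\tfrac12\{\mathbb P_1(\phi=2)+\mathbb P_2(\phi=1)\},$$
where the infimum is over all invariant rules. Perfect classification is *achievable* if $\varepsilon^*\to0$ as $p\to\infty$.

The optimal rule may depend on the true parameters, so our impossibility results hold even for a statistician who knows both populations up to a common rigid motion.

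**Definition 1.2 (Polynomial Data Piling).** The test data *pile at degree $d$* if
$$\sup_f\ \max\left\{\frac{\mathbb E_1f(\mathbf D)^2}{\mathbb E_2f(\mathbf D)^2},\ \frac{\mathbb E_2f(\mathbf D)^2}{\mathbb E_1f(\mathbf D)^2}\right\}\longrightarrow\infty,\tag{1}$$
where the supremum is over nonzero polynomials of degree at most $d$.

In words, $f$ sends the test data of one class to zero, relative to its size on the other class.

### 1.1 Main Contributions

Our main result is that perfect classification, polynomial data piling, and the divergence of an explicit population index are equivalent (Theorem 3.1). The equivalence holds for each pair $(n_1,n_2)$ and imposes nothing on the eigenvalues or eigenvectors. The covariance matrices need not commute, and their eigenvalues may have any number of different orders of magnitude. Table 1 describes the three parts of the index.

**Table 1.** The three sources of perfect classification.

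| Index | What it measures |
|---|---|
| $\Delta_{\rm mean}$ | The mean difference after removing fewer than $n$ leading directions |
| $\Delta_{\rm tail}$ | The difference in total variance after the same removal |
| $\Delta_{\rm shape}$ | The degeneracy of the Gram matrix of within-class contrasts |

We derive a simpler spectral criterion that decides whether some fixed sample size suffices (Theorem 3.2). We then construct one data-splitting rule that adapts to all three sources (Theorem 4.1). Finally, we evaluate the exact criterion in the heterogeneous spiked model (Theorem 5.1). This includes the case, excluded by Kim, Ahn and Jung, in which the mean difference lies in the common leading eigenspace.

We assume Gaussian classes, whereas their results allow non-Gaussian data under a mixing condition. Our impossibility results do not cover rules that exploit a preferred coordinate system, for example through sparsity.

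### 1.2 Related Works

The closest works are Chang, Ahn and Jung (2021) and Kim, Ahn and Jung (2022). Other sufficient conditions for vanishing error, each for a particular rule, appear in Aoshima and Yata (2014, 2019), Ishii (2020), and Ishii, Yata and Aoshima (2022). Nakayama (2026) studies the support vector machine under a spiked model. The lower bounds of Hall and Pham (2010) and Minsker, Ndaoud and Shen (2021) concern location differences and worst cases over families of populations. Our criterion applies to each individual sequence of heterogeneous populations.

When the populations are completely known, perfect classification is governed by the dichotomy of Feldman (1958) and Hájek (1958). Delaigle and Hall (2012) and Cuesta-Albertos and Dutta (2016) study perfect classification of functional data. Theorem 3.1 is a counterpart of that dichotomy in which position and orientation must be learned from a fixed sample.

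The proofs use the inequality of Carbery and Wright (2001). Lemma A.2 is a sequential form of results of Nourdin, Nualart and Poly (2013), for which we give a direct proof. The use of independent subsamples in Section 4 follows Yata and Aoshima (2010) and Kim, Ahn and Jung (2022).

### 1.3 Organization

Section 2 specifies the model. Section 3 illustrates polynomial piling and states the characterization. Section 4 gives the data-splitting rule, and Section 5 treats spiked covariances. All proofs are in the Appendix.

## 2. Heterogeneous Covariance Models

The following is our only standing assumption.

**Assumption 1.** The sample sizes $n_1,n_2\ge1$ are fixed. The observations are independent, and those of class $k$ follow $N_p(\mu_k,\Sigma_k)$ with $\Sigma_k$ positive definite. The parameters may depend on $p$ in any way.

Put $\mu=\mu_1-\mu_2$ and $\Sigma=\Sigma_1+\Sigma_2$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with any corresponding orthonormal eigenvectors $u_1,\dots,u_p$. Let $\Pi_i$ be the projection onto ${\rm span}(u_{i+1},\dots,u_p)$.

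For a matrix $A$ with singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, define
$$s_i(A)=\Big(\sum_{l>i}\sigma_l(A)^2\Big)^{1/2},\qquad s_i=s_i(\Sigma),\qquad \tilde s_i=s_i(\Sigma_1^{1/2}\Sigma_2^{1/2}).$$
Thus $s_i$ is the noise level of inner products after $i$ leading directions have been removed. Since
$$\Sigma_1^{1/2}\Sigma_2^{1/2}=(\Sigma_1^{1/2}\Sigma^{-1/2})\,\Sigma\,(\Sigma^{-1/2}\Sigma_2^{1/2})\tag{2}$$
and the outer factors are contractions, we have $\tilde s_i\le s_i$. Finally, put
$$\delta_i=\|\Pi_i\mu\|^2+|{\rm tr}\,\Pi_i(\Sigma_1-\Sigma_2)|,\qquad q_j=s_0s_1\cdots s_{j-1},\qquad w_j=q_1^2q_2^2\cdots q_j^2.$$
Empty products and empty determinants equal one. We write $a\lesssim b$ if $a/b$ is bounded in $p$, and $a\asymp b$ if also $b\lesssim a$. A subscript $P$ means bounded in probability.

## 3. Data Piling of Independent Test Data

### 3.1 Illustration of Polynomial Data Piling

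Inner products between differences of observations are linear functions of $\mathbf D$. They generate several kinds of piling. Here $X_{ki}$ denotes the $i$th training observation of class $k$.

**Example 1 (a common spike).** Let $\Sigma_1=\Sigma_2=puu^\top+I_p$ for a unit vector $u$, with $\mu\perp u$ and $\|\mu\|^2=O(p)$. From disjoint observations, take two within-class differences $R,R'$, a between-class difference $B$, and a point $X$ of class 1. Set
$$f=\langle R,R'\rangle\langle Y-X,B\rangle-\langle R,B\rangle\langle Y-X,R'\rangle.$$
The leading terms due to the spike cancel, so $\mathbb E_1f^2\asymp p^3$ and $\mathbb E_2f^2\asymp p^2(p+\|\mu\|^4)$. As $f$ is affine in $Y$, this is piling along a direction.

**Example 2 (equal means and equal spectra).** Let $\mu=0$, $\Sigma_1={\rm diag}(I_{p/2},\epsilon I_{p/2})$ and $\Sigma_2={\rm diag}(\epsilon I_{p/2},I_{p/2})$, with $\epsilon\to0$. There are no spikes. Yet $f=\langle X_{11}-X_{12},Y-X_{21}\rangle$ satisfies $\mathbb E_1f^2\ge p$ and $\mathbb E_2f^2=4\epsilon p$.

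**Example 3 (piling of an angle).** Let $n_1=n_2=2$, and let each class have two spikes of order $p$ over spherical noise. Suppose that both principal angles between the two leading planes equal $\theta\in(0,\pi/2)$. Subtract the expected noise contribution from the squared distances. If $Y$ is of class 1, then $X_{11},X_{12},Y$ asymptotically determine the first plane, and $X_{21}-X_{22}$ makes the angle $\theta$ with it. If $Y$ is of class 2, the corresponding angle is random.

### 3.2 Characterization of the Separation Indices

The first two indices are
$$\Delta_{\rm mean}=\max_{0\le i<n}\frac{\|\Pi_i\mu\|^2}{s_i},\qquad \Delta_{\rm tail}=\max_{0\le i<n}\frac{|{\rm tr}\,\Pi_i(\Sigma_1-\Sigma_2)|}{s_i}.$$

For a vector $F$ of functions of independent standard normal variables, let $\Gamma(F)$ be the matrix of inner products of the gradients of its components. A symmetric matrix is regarded as the vector of its entries on and below the diagonal.

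Let $W$ have independent columns $W_i=\Sigma_{k_i}^{1/2}z_i$, with $z_i\sim N_p(0,I)$. If $a$ of the $k_i$ equal 1 and $b$ of them equal 2, we say that $W$ has *type* $(a,b)$. Define
$$J_{a,b}=\mathbb E\det\Gamma(W^\top W).$$
Up to a constant factor, $\det\Gamma(W^\top W)$ is the determinant of the quadratic form
$$A\longmapsto\tfrac14\|\nabla\,{\rm tr}(AW^\top W)\|^2=\sum_i\|\Sigma_{k_i}^{1/2}WA_{\cdot i}\|^2\tag{3}$$
on symmetric matrices, where $A_{\cdot i}$ is the $i$th column of $A$. By Wick's formula, $J_{a,b}$ is a fixed polynomial in the traces of products of $\Sigma_1$ and $\Sigma_2$. For instance, $J_{1,0}=4\,{\rm tr}\,\Sigma_1^2$.

One may think of $J_{a,b}^{1/2}$ as the volume occupied by the random Gram matrix $W^\top W$. When $\Sigma_1=\Sigma_2$, we have $J_{a,b}\asymp w_{a+b}$. The third index measures the volume lost through heterogeneity:
$$\Delta_{\rm shape}=\max\left\{\frac{w_{a+b}}{J_{a,b}}:\ 0\le a\le n_1,\ 0\le b\le n_2,\ 0<a+b<n\right\}.$$

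### 3.3 Main Theorem

**Theorem 3.1.** *There is an integer $d_n$, depending only on $n$, such that under Assumption 1 the following are equivalent.*

*(i) Perfect classification is achievable.*

*(ii) The test data pile at degree $d_n$.*

*(iii) $\Delta_{\rm mean}+\Delta_{\rm tail}+\Delta_{\rm shape}\to\infty$.*

The theorem also applies along subsequences. Hence, whenever the three indices stay bounded, the error of every invariant rule stays bounded away from zero.

Two ideas drive the proof. First, if there is no piling, we can exchange labels one at a time without changing the size of any polynomial of bounded degree. Each row of a suitable Gram matrix can then play the role of the between-class difference, whose covariance is comparable to $\Sigma$. This bounds the indices. Second, when the indices are bounded, the limiting experiments under the two hypotheses share a configuration in which $Y$ sits at the origin. Both are nondegenerate there, which forces their laws to overlap.

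For a purely spectral criterion, define
$$\kappa_j=\max_{0\le i<j}\frac{s_i+\|\Pi_i\mu\|^2+|{\rm tr}\,\Pi_i(\Sigma_1-\Sigma_2)|}{\tilde s_i}.$$

**Theorem 3.2.** *Suppose Assumption 1 holds.*

*(i) If perfect classification is achievable, then $\kappa_n\to\infty$.*

*(ii) If $\kappa_j\to\infty$ for some $j\le\min(n_1,n_2)$ with $2j<n$, then it is achievable.*

*(iii) If $\tilde s_i\asymp s_i$ for all $i<n-1$, then it is achievable if and only if $\Delta_{\rm mean}+\Delta_{\rm tail}\to\infty$.*

Thus some fixed sample size suffices exactly when $\kappa_j\to\infty$ for some fixed $j$. By (2), part (iii) applies whenever $c\Sigma_1\preceq\Sigma_2\preceq c^{-1}\Sigma_1$ for a constant $c>0$.

## 4. Estimation of a Piling Polynomial

### 4.1 Data-splitting Approach

The polynomial in Theorem 3.1 may depend on the parameters. With more observations, a short fixed list of determinants is enough. Suppose that $\min(n_1,n_2)\ge2j+1$, and set aside one observation $X_k^*$ from each class.

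Consider $\det(R^\top R')$, where $R$ and $R'$ have columns $A_i-A_i'$ and $B_i-B_i'$ for $i\le j$. The slots $A_i$ always hold observations of class 1, and the slots $B_i$ always hold observations of class 2. List the remaining slots as $A_1',B_1',\dots,A_j',B_j'$. Call class 1 the *initial class* of $A_i'$, and class 2 that of $B_i'$.

For $1\le t\le2j$, define $f_t(y)$ by putting $y$ in the $t$th listed slot. Fill the later slots from their initial classes and the earlier slots from the opposite classes. Use distinct training observations within each determinant. This requires at most $2j$ observations from each class.

One more statistic detects unequal tails. Let $R_0$ and $R_0'$ consist of $j-1$ differences of disjoint pairs from class 1 and class 2, respectively. With two further observations $X',X''$ of class 1, put
$$Q(v)=\det\big([R_0,v]^\top[R_0',v]\big),\qquad f_0(y)=Q(y-X'')-Q(X'-X'').$$

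### 4.2 Computational Algorithm

**Algorithm 1.**

1. Compute $a_{tk}=\log|f_t(X_k^*)|$ for $0\le t\le2j$ and $k=1,2$.
2. Choose $\hat t$ to maximize $|a_{t1}-a_{t2}|$.
3. Assign $Y$ to the class $k$ for which $a_{\hat tk}$ is closer to $\log|f_{\hat t}(Y)|$.

**Theorem 4.1.** *Suppose Assumption 1 holds and $\min(n_1,n_2)\ge2j+1$. If $\kappa_j\to\infty$, then both error probabilities of Algorithm 1 tend to zero. In particular, this holds whenever perfect classification is achievable for some pair of sample sizes with total at most $j$.*

Since $\kappa_j$ increases with $j$, one may always take the largest admissible $j$. The rule needs no estimate of a spike count or of a tail eigenvalue.

## 5. Spiked Covariances and Exact Sample Sizes

Consider the heterogeneous spiked model
$$\Sigma_k=p\,\Theta_k+\tau_k^2I_p,\qquad\|\mu\|^2=O(p),\tag{4}$$
where $\tau_k>0$ is fixed and $\Theta_k$ is a fixed nonnegative definite matrix padded with zeros. Let $\mathcal U_k$ be the range of $\Theta_k$, and put $m_k=\dim\mathcal U_k$, $\mathcal U=\mathcal U_1+\mathcal U_2$ and $m=\dim\mathcal U$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the cosines of the principal angles between $\mathcal U_1$ and $\mathcal U_2$, continued by zeros.

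**Theorem 5.1.** *Under Assumption 1 and (4), perfect classification is achievable if and only if at least one of the following holds.*

*(i) $n>m$, and either $\tau_1\ne\tau_2$ or $p^{-1/4}\|P_{\mathcal U^\perp}\mu\|\to\infty$.*

*(ii) For some $k$, both $n_k>m_k$ and $m_k<m$.*

*(iii) $n_1\le m_1$, $n_2\le m_2$, and $\gamma_i=\gamma_{i+m_1+m_2-n+1}<1$ for some $i\le\min(n_1,n_2)$ with $2i<n$.*

Kim, Ahn and Jung identified unequal tails as the reason that ridged directions fail. Part (i) shows that, for general invariant rules, unequal tails alone give perfect classification once $n>m$.

Part (iii) explains Example 3. With $n_1=n_2=m_1=m_2=2$ and $m=4$, perfect classification is achievable exactly when the two principal angles coincide. If they differ, it is impossible even with unequal tails and a mean difference of order $p^{1/2}$ orthogonal to all the spikes.

## Appendix A. Proofs of Main Results

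For polynomials in Gaussian variables, $O(\cdot)$ and $o(\cdot)$ refer to the $L^2$ norm. We write $e_j(A)$ for the $j$th elementary symmetric function of the eigenvalues of $A$.

### A.1 Preliminary Lemmas

**Lemma A.1.**

*(i) Let $f\neq0$ be a polynomial of degree at most $q$ in independent standard normal variables. Then $\|f\|_{L^u}\asymp\|f\|_{L^2}$ for $1\le u<\infty$, and $\mathbb P(|f|\le\epsilon\|f\|_{L^2})\le C\epsilon^{1/q}$. The constants depend only on $q$ and $u$. In particular, $|f|\asymp_P\mathbb E|f|$.*

*(ii) $e_j(A^\top A)\asymp\prod_{i<j}s_i(A)^2$, with constants depending only on $j$.*

*(iii) Let $R$ and $R'$ each have $j$ columns, all independent. Then $\mathbb E\det(R^\top R')^2$ is linear and increasing in the second moment matrix of each column. It equals $(j!)^2e_j(AB)$ if these matrices are all $A$ for $R$ and all $B$ for $R'$.*

*(iv) For $B\succeq0$ and $W$ of type $(a,b)$, put $h_B(a,b)=\mathbb E\det(W^\top BW)$. Then $h_B(j,0)=j!\,e_j(B\Sigma_1)$, $h_B(0,j)=j!\,e_j(B\Sigma_2)$, and for $a,b\ge1$,*
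$$h_B(a,b)^2\ge h_B(a+1,b-1)\,h_B(a-1,b+1).$$

*Proof.* Part (i) is Gaussian hypercontractivity (Janson, 1997) together with the inequality of Carbery and Wright (2001).

For the upper bound in (ii), the $i$th smallest index in any term of $e_j$ is at least $i$. The lower bound follows from $je_j\ge e_{j-1}s_{j-1}(A)^2$.

Part (iii) follows from multilinearity and the Cauchy–Binet formula. These also give the two values in (iv). They show further that, up to a factor depending only on $p$ and $a+b$, $h_B(a,b)$ is the mixed discriminant of $a$ copies of $B^{1/2}\Sigma_1B^{1/2}$, $b$ copies of $B^{1/2}\Sigma_2B^{1/2}$ and $p-a-b$ copies of $I$. The last claim is then the inequality $\mathsf D(A,A',\ldots)^2\ge\mathsf D(A,A,\ldots)\,\mathsf D(A',A',\ldots)$ of Alexandrov (1938) for mixed discriminants of nonnegative definite matrices. ∎

**Lemma A.2.** *For all $d,q$ there is an integer $D=D(d,q)\ge1$ with the following property. Let $F_p$ be $\mathbb R^d$-valued polynomials of degree at most $q$ in standard normal vectors. Suppose that they are bounded in $L^2$ and converge in law to $\nu$. Then the following are equivalent.*

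*(a) $\liminf_p\mathbb E\det\Gamma(F_p)>0$.*

*(b) No nonzero polynomial of degree at most $D$ vanishes $\nu$-almost everywhere.*

*(c) $\nu$ is absolutely continuous, and the convergence holds in total variation.*

*Proof.* Polynomials of degree at most $qD$ on a sphere of dimension less than $d$ form a space of dimension $O(D^{d-1})$. Choose $D$ so that $M=\binom{D+d}{d}$ exceeds this dimension.

We first claim that if a polynomial map $g:S^{M-1}\to\mathbb R^d$ of degree at most $q$ has rank less than $d$ everywhere, then $h\circ g=0$ for some nonzero polynomial $h$ of degree at most $D$. This is clear for constant $g$. Otherwise let the maximal rank $\rho$ be attained at $t$. Choose a great $\rho$-sphere $S'$ through $t$ on which $g$ has rank $\rho$ at $t$. By the dimension count, some nonzero $h$ vanishes on $g(S')$. By the constant rank theorem, $g$ maps a neighborhood of $t$ into $g(S')$. So $h\circ g$ vanishes near $t$, and hence everywhere by analyticity.

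Now take independent copies $\xi_1,\dots,\xi_M$ of the underlying normal vector, and put
$$g_p(t)=F_p\Big(\sum_it_i\xi_i\Big),\qquad t\in S^{M-1}.$$
Each $g_p(t)$ has the law of $F_p$, so the $g_p$ are tight in a finite-dimensional space of polynomial maps. Any subsequence therefore has a further subsequence along which $g_p\to g$ in law. The values of $g$ at the $M$ coordinate vectors are independent with law $\nu$. For orthonormal $t,t^1,\dots,t^d$,
$$\det\big(\partial_{t^1}g_p(t),\dots,\partial_{t^d}g_p(t)\big)\ \overset{d}{=}\ \{\det\Gamma(F_p)\}^{1/2}\det\Xi,\tag{5}$$
where $\Xi$ is an independent standard normal $d\times d$ matrix.

Suppose that (a) fails, and choose the subsequence so that $\mathbb E\det\Gamma(F_p)\to0$. By (5), $g$ almost surely has rank less than $d$ everywhere. By the claim, $M$ independent draws from $\nu$ then almost surely lie on a hypersurface of degree at most $D$. Under (b), however, their vectors of monomials in $\mathbb R^M$ are linearly independent with positive probability. Hence (b) implies (a).

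Suppose that (a) holds. By Lemma A.1(i) and (5), $g$ almost surely has rank $d$ at a fixed point, and thus almost everywhere. By Skorokhod's representation we may assume that $g_p\to g$ almost surely in $C^1$. Near a regular point, complete $g$ to a coordinate chart $(g,g')$. The charts $(g_p,g')$ converge in $C^1$. A partition of unity, the change of variables formula and Scheffé's lemma now show that the images of the uniform measure under $g_p$ converge in total variation to its image under $g$, which is absolutely continuous. Taking expectations gives (c). Finally, (c) clearly implies (b). ∎

We will use the following consequence of the Schur complement formula. If $F$ does not depend on a group $z'$ of the variables, and $\Gamma_{z'}$ uses only the gradients in $z'$, then
$$\det\Gamma(F,F')\ge\det\Gamma(F)\,\det\Gamma_{z'}(F').\tag{6}$$

**Labelings.** Number the points as $X_0=Y,X_1,\dots,X_n$. A *labeling* is a set $S\subset\{0,\dots,n\}$ of size $n_2$ or $n_2+1$. Under $\mathbb E_S$, the points in $S$ are of class 2 and the others are of class 1. Let $\mathcal C=\{c\in\mathbb R^{n+1}:\sum c_i=0\}$ be the space of contrasts, and put $\ell_S(c)=\sum_{i\in S}c_i$. For $c\in\mathcal C$, the variable $\|\Pi_r\sum c_iX_i\|^2$ has mean
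$$B_{S,r}(c)={\rm tr}(\Pi_r\Sigma_1)\|c\|^2+{\rm tr}\{\Pi_r(\Sigma_2-\Sigma_1)\}\sum_{i\in S}c_i^2+\|\Pi_r\mu\|^2\ell_S(c)^2.\tag{7}$$
Its standard deviation is $\lesssim\|c\|^2(s_r+\sqrt{s_r\delta_r})$.

**Coordinates.** Fix a basis $\mathbf b=[b_1,\dots,b_n]$ of $\mathcal C$ that does not depend on $p$. Put
$$V=[X_0,\dots,X_n]\,\mathbf b,\qquad G=V^\top V,\qquad \tilde G=G-\tau\,\mathbf b^\top\mathbf b,\qquad \tau={\rm tr}(\Pi_{n-1}\Sigma_1).$$
The arrays $G$ and $\mathbf D$ are linear functions of each other. For $1\le i\le l\le n$, define the normalized minors
$$P_{li}=q_i^{-1}\det\tilde G_{\{1,\dots,i-1,l\},\{1,\dots,i\}}.$$
Write $V_{[j]}$ for the first $j$ columns of $V$, and $G_{[j]}$, $P_{[j]}$ for the entries with both indices at most $j$.

When the entries are ordered by $i$, the map $G\mapsto P$ is triangular, with $\partial P_{li}/\partial G_{li}=P_{i-1,i-1}/s_{i-1}$ and $P_{00}=1$. Hence $P$ determines $G$ whenever $P_{ii}\ne0$ for all $i<n$, and
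$$\det\Gamma(P_{[j]})=\frac{\det\Gamma(G_{[j]})}{w_j}\prod_{i<j}P_{ii}^{2(j-i)}.\tag{8}$$

**Lemma A.3.** *Suppose that $\delta_i\lesssim s_i$ for all $i<j$. Then the following hold under every labeling.*

*(i) $P_{[j]}$ is bounded in $L^2$.*

*(ii) If $\mathbb E\det\Gamma(G_{[j]})\gtrsim w_j$, then $\sigma_i(\Sigma^{1/2}V_{[j]})\asymp_Ps_{i-1}$ for $i\le j$. Moreover, $\|\nabla\,{\rm tr}(AG_{[j]})\|\asymp_P\|\Sigma^{1/2}V_{[j]}A\|_F$ uniformly in symmetric $A\neq0$.*

*Part (ii) also holds for $W$ of any type in place of $V_{[j]}$, with no condition on $\delta_i$.*

*Proof.* (i) For $i\le j$, write $\tilde G=\sum_{l<i}h_lh_l^\top+N$ with $h_l=V^\top u_l$. Then $h_l=O(s_{l-1}^{1/2})$. Since $|{\rm tr}(\Pi_{i-1}\Sigma_1)-\tau|\le n\lambda_i$, (7) gives $N=O(s_{i-1})$. In the multilinear expansion of a minor of order $i$, each rank-one matrix $h_lh_l^\top$ is used at most once. By Hölder's inequality, every term is $O(q_i)$.

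(ii) Put $\sigma_i=\sigma_i(\Sigma^{1/2}V_{[j]})$. Then $\sigma_i\le\|\Pi_{i-1}\Sigma^{1/2}V_{[j]}\|_F\lesssim_Ps_{i-1}$. Since $\Sigma_k\preceq\Sigma$,
$$\|\nabla\,{\rm tr}(AG_{[j]})\|^2\lesssim\|\Sigma^{1/2}V_{[j]}A\|_F^2.$$
The form on the right has eigenvalues $(\sigma_i^2+\sigma_l^2)/2$ for $i\le l$. Therefore
$$w_j\lesssim_P\det\Gamma(G_{[j]})\lesssim\prod_i\sigma_i^{2(j-i+1)}\lesssim_Pw_j.$$
This forces $\sigma_i\asymp_Ps_{i-1}$. Also, one form dominates the other and their determinants are comparable, so the forms are comparable. For $W$ the means vanish, and $\delta_i$ does not enter. ∎

### A.2 Proof of Theorem 3.1

Take $d_n=n\max_{j\le n}D(j(j+1)/2,\,2j)$, which increases with $n$.

#### Proof that (ii) implies (i)

Choose $f$ with $L^2$ norm $1$ under one hypothesis and $\epsilon_p\to0$ under the other. Decide for the latter hypothesis when $|f|\le\epsilon_p^{1/2}$. Both error probabilities tend to zero, by Markov's inequality and Lemma A.1(i).

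#### Proof that (iii) implies (ii)

Suppose that (1) is bounded along a subsequence. We show that the indices are bounded along a further subsequence.

After a permutation of the points, any two labelings $S$ and $S\cup\{i\}$ become the two hypotheses on $Y$. Such pairs connect all labelings. Hence
$$\mathbb E_Sf^2\asymp\mathbb E_{S'}f^2\quad\text{for all labelings }S,S',\text{ uniformly over }\deg f\le d_n.\tag{9}$$

The functionals $\ell_S$ span the dual of $\mathcal C$, because their differences include every coordinate. Choose a basis $\ell_{S_1},\dots,\ell_{S_n}$, where $S_n$ is any prescribed labeling, and let $\mathbf b$ be the dual basis. Under $S_j$, each column $V_i$ with $i\ne j$ is a sum of within-class contrasts and is centered. The column $V_j$ is such a sum plus the difference of the two class averages. That difference is independent of the within-class contrasts, and its covariance is at least $\Sigma/(n+1)$.

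We prove by induction on $j\le n$ that
$$\delta_{j-1}\lesssim s_{j-1}\qquad\text{and}\qquad\mathbb E_S\det\Gamma(P_{[j]})\gtrsim1\ \text{ for all }S.\tag{10}$$
By Lemma A.3(i), we may then pass to a subsequence on which $P_{[j]}$ converges in law under every labeling. Lemmas A.1–A.3 and (8) show that (10), for all indices up to $j$, implies
$$|P_{jj}|\asymp_P1,\qquad\det\Gamma(G_{[j]})\gtrsim_Pw_j,\qquad\det(V_{[j]}^\top\Sigma V_{[j]})\asymp_Pq_j^2\tag{11}$$
under every labeling. Assume (10) for all indices up to $r=j-1\ge0$.

**Step 1: relabeling changes (7).** We claim that
$$\max_{S,S'}|B_{S,r}(c)-B_{S',r}(c)|\gtrsim\delta_r\|c\|^2\qquad\text{uniformly in }c\in\mathcal C.\tag{12}$$
Let $\alpha$ and $\beta$ be the coefficients of the last two terms in (7). For $|S|=n_2$ and $i\notin S$,
$$B_{S\cup\{i\},r}(c)-B_{S,r}(c)=c_i\{(\alpha+\beta)c_i+2\beta\ell_S(c)\}.$$
By homogeneity and compactness, it suffices to show that these differences cannot all vanish when $c\ne0$ and $(\alpha,\beta)\ne0$.

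Suppose that they do, and take $c_i\ne0$. Then $\beta\ne0$, and $\ell_S(c)$ is the same for all $n_2$-subsets of the other $n$ indices. As $1\le n_2<n$, the other coordinates all equal $-c_i/n$, which is nonzero. Repeating the argument with one of those coordinates gives $c_i=-c_i/n$, a contradiction.

**Step 2: $\delta_r\lesssim s_r$.** Suppose instead that $s_r=o(\delta_r)$ along a subsequence. If $r\ge1$, then $\delta_r\le\delta_{r-1}+\lambda_r\lesssim s_{r-1}$.

Let $H$ be the $r\times j$ matrix with rows $u_l^\top V_{[j]}$, $l\le r$. Let $B_S$ be the matrix of the form (7) on $b_1,\dots,b_j$. Under $S$,
$$G_{[j]}=H^\top H+B_S+o(\delta_r).$$
Consider $f_S=\det(G_{[j]}-B_S)$, and expand it as in Lemma A.3(i). Since $H$ has only $r$ rows, each term contains an $o(\delta_r)$ factor. Thus $f_S=o(q_r\delta_r)$ under $S$. By (9), the same holds under $S_j$. Since $\|B_{S_j}-B_S\|\lesssim\delta_r$, the same expansion gives
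$$\det(H^\top H+B_{S_j}-B_S)=o(q_r\delta_r)\quad\text{under }S_j.$$

The matrix $H$ is an affine function of $rj$ standard normal variables. In these variables, the homogeneous part of degree $2r$ of the last determinant is $c^\top(B_{S_j}-B_S)c$, where $c$ is the vector of signed maximal minors of $H-\mathbb EH$. Taking a homogeneous part is a bounded operation on a fixed finite-dimensional space of polynomials. Hence (12) gives $\|c\|^2=o_P(q_r)$.

For $r=0$ this is impossible, since $c=1$. For $r\ge1$, the first $r$ columns of $H$ are centered, so $\|c\|\ge|\det H_{[r]}|$. By the Cauchy–Binet formula,
$$\det(V_{[r]}^\top\Sigma V_{[r]})=\lambda_1\cdots\lambda_r(\det H_{[r]})^2+\rho,\qquad \rho\ge0,$$
where
$$\mathbb E\rho\lesssim\sum_{|I|=r,\ I\ne\{1,\dots,r\}}\ \prod_{l\in I}\lambda_l^2\le q_{r-1}^2s_r^2=o(q_r^2).$$
Now (11) and $\lambda_1\cdots\lambda_r\le q_r$ give $(\det H_{[r]})^2\gtrsim_Pq_r$, again a contradiction.

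**Step 3: nondegeneracy under $S_j$.** Apply (6), with $z'$ the variables that determine the two class averages. This gives
$$\det\Gamma(G_{[j]})\gtrsim\det\Gamma(G_{[r]})\,\det(V_{[j]}^\top\Sigma V_{[j]}).$$
Given the within-class contrasts, $\Sigma^{1/2}V_j$ has covariance at least $\Sigma^2/(n+1)$. Its expected squared distance from the column space of $\Sigma^{1/2}V_{[r]}$ is therefore at least $s_r^2/(n+1)$. By (11) and Lemma A.1(i),
$$\det\Gamma(G_{[j]})\gtrsim_Pw_rq_r^2s_r^2=w_j.$$
By (8), the second part of (10) holds for $S=S_j$.

**Step 4: transfer to all labelings.** Pass to a subsequence on which $P_{[j]}$ converges in law under every $S$. All moments converge, by Lemma A.1(i). Under $S_j$, the limit satisfies condition (b) of Lemma A.2. Apply (9) to $f=h(P_{[j]})$, with $h$ of the degree allowed in (b). It follows that (b) holds under every $S$, and hence so does (a). This completes the induction.

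The first part of (10) bounds $\Delta_{\rm mean}$ and $\Delta_{\rm tail}$. Under $S_n$, the matrix $V_{[n-1]}$ is a fixed invertible transform of a matrix $W$ of type $(n_1,n_2-1)$ or $(n_1-1,n_2)$, according to the choice of $S_n$. So (11) gives $J_{a,b}\gtrsim w_{a+b}$ for these two types.

Finally, deleting training observations can only decrease (1). The same argument therefore applies to all smaller positive sample sizes, and these cover every type in $\Delta_{\rm shape}$.

#### Proof that (i) implies (iii)

Suppose that the three indices are bounded along a subsequence. We show that $\varepsilon^*$ has a positive limit along a further subsequence. Use the basis $V_i=X_i-X_0$. Let $k_i$ be the class of $X_i$, and let $z_i$ be the standard normal vector that generates it. *Model $k$* is the model with $k_0=k$. We also use an auxiliary model 0, in which $Y=0$.

**Step 1: nondegeneracy at $Y=0$.** Let $\Gamma_k^\circ$ denote $\Gamma$ in model $k$, with both means set to zero and the gradients evaluated at $z_0=0$. We claim that
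$$\det\Gamma_0^\circ(G_{[j]})\gtrsim_Pw_j\quad(j<n),\qquad\det\Gamma_k^\circ(G)\gtrsim_Pw_n\quad(k=1,2).\tag{13}$$
The first bound follows from the boundedness of $\Delta_{\rm shape}$.

For $k=1$, change the basis to the $n_1$ vectors $X_i-Y$ of class 1, then $n_2-1$ orthonormal contrasts within class 2, and finally the class 2 average minus $Y$. Use as variables the differences $z_i-z_0$ of class 1, the corresponding contrasts and the average $\bar z$ of the $z_i$ of class 2, and $z_0$. These changes alter $\det\Gamma$ by bounded factors.

At $z_0=0$, the first $n-1$ vectors have type $(n_1,n_2-1)$. The last vector is $\Sigma_2^{1/2}\bar z-\Sigma_1^{1/2}z_0$, which depends on separate variables. By (6),
$$\det\Gamma_1^\circ(G)\gtrsim_PJ_{n_1,n_2-1}\,h_\Sigma(n_1,n_2).$$
The case $k=2$ is symmetric, so it remains to show that $h_\Sigma(n_1,n_2)\gtrsim q_n^2$.

Lemma A.3(ii) gives $h_\Sigma(n_1,n_2-1)\gtrsim q_{n-1}^2$. Appending a column with covariance $\Sigma_1+\Sigma_2$ multiplies the expected determinant by at least $s_{n-1}^2$. Thus
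$$h_\Sigma(n_1+1,n_2-1)+h_\Sigma(n_1,n_2)\gtrsim q_n^2.$$
Likewise, $h_\Sigma(n_1-1,n_2+1)+h_\Sigma(n_1,n_2)\gtrsim q_n^2$. If $h_\Sigma(n_1,n_2)$ were $o(q_n^2)$ along a subsequence, these bounds would contradict Lemma A.1(iv). This proves (13).

**Step 2: the limiting experiments.** Work in the basis $(u_l)$, translate so that $\mu_2=0$, and put $s=s_{n-1}$. Along a subsequence, there is $r<n$ such that $\lambda_l/s\to\infty$ for $l\le r$ and $\lambda_{r+1}\lesssim s$. Then $s_{l-1}\asymp\lambda_l$ for $l\le r$, and $s_r\asymp s$. Define
$$Z_{li}=\lambda_l^{-1/2}u_l^\top X_i\quad(l\le r),\qquad T_{ii'}=s^{-1}\{X_i^\top\Pi_rX_{i'}-\tau1(i=i')\}.$$
Then
$$\tilde G=g_p(Z,T):=\mathbf b^\top\{Z^\top{\rm diag}(\lambda_1,\dots,\lambda_r)Z+sT\}\,\mathbf b,$$
and $P=\Phi_p(Z,T)$ for a polynomial map $\Phi_p$. The expansion in Lemma A.3(i) shows that its coefficients are bounded. We may therefore assume that $\Phi_p\to\Phi$.

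Write $X_i=\mu_{k_i}+\Sigma^{1/2}L_{k_i}z_i$, where $L_k$ is the lower triangular Cholesky factor of $\Sigma^{-1/2}\Sigma_k\Sigma^{-1/2}$. Then $\|L_k\|\le1$. Set $L_0=0$, pad all matrices with zeros, and regard each $z_i$ as an infinite normal sequence. Put
$$\Omega=\Pi_r\Sigma/s,\qquad M_{kk'}=L_k^\top\Omega L_{k'},\qquad a_{kk'}=s^{-1/2}L_k^\top\Omega^{1/2}\Pi_r\mu_{k'}.$$
In models 1 and 2, with $[\,\cdot\,]_0$ denoting centering,
$$\begin{aligned}Z_{li}&=(L_{k_i}z_i)_l+\text{constant},\\ T_{ii'}&=[z_i^\top M_{k_ik_{i'}}z_{i'}]_0+a_{k_ik_{i'}}^\top z_i+a_{k_{i'}k_i}^\top z_{i'}+\text{constant}.\end{aligned}\tag{14}$$
The constants and $s^{-1/2}\|\Pi_r\mu\|$ are bounded, because $\delta_i\lesssim s_i$ for $i<n$.

Since $\|\Omega\|_F\lesssim1$, we have $\Omega_{ll}\lesssim l^{-1/2}$. Truncating $\Omega$ after $K$ entries therefore changes $M_{kk'}$ in operator norm, and $a_{kk'}$ in $\ell^2$, by amounts that tend to zero as $K\to\infty$, uniformly in $p$. By triangularity, the truncated objects involve only the first $K$ coordinates. Hence, along a subsequence:

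- $L_k\to L_k^\infty$ entrywise, $a_{kk'}$ converges in $\ell^2$, and the constants converge;
- $M_{kk'}\to M_{kk'}^\infty$ in operator norm, where $M^\infty_{kk'}$ is Hilbert–Schmidt;
- $\|M_{kk'}-M_{kk'}^\infty\|_F^2\to v_{kk'}$ for some $v_{kk'}\ge0$.

The remainders $[z_i^\top(M_{k_ik_{i'}}-M_{k_ik_{i'}}^\infty)z_{i'}]_0$, $i\le i'$, are uncorrelated. Any linear combination of them is a centered quadratic form whose operator norm tends to zero, so it is asymptotically normal. Deleting finitely many rows and columns changes it by $o(1)$, so it is asymptotically independent of any finite set of coordinates of $z$. The other terms in (14) are approximated in $L^2$ by functions of finitely many coordinates.

It follows that $(Z,T)$ converges in law to $(Z^\infty,T^\infty)$. This limit is given by (14) with the limiting coefficients, after adding to $T_{ii'}$ the term
$$\hat\zeta_{ii'}=\{(1+1(i=i'))\,v_{k_ik_{i'}}\}^{1/2}\zeta_{ii'}.$$
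Here the $\zeta_{ii'}$, $i\le i'$, are new independent standard normal variables. Thus, in model $k$, $P$ converges in law to the distribution $\nu_k$ of $\Phi(Z^\infty,T^\infty)$.

**Step 3: a common regular point.** For $K>r$, let $\xi$ consist of $\zeta$ and the first $K$ coordinates of every $z_i$. In each model $k=0,1,2$, define a polynomial map $F_k(\xi)=(Z,T)$ by
$$Z_{li}=(L_{k_i}^\infty z_i)_l,\qquad T_{ii'}=z_i^\top M^\infty_{k_ik_{i'}}z_{i'}+\hat\zeta_{ii'},$$
with the other coordinates of $z_i$ set to zero. The three maps agree on the subspace
$$\mathcal Z=\{z_0=0,\ \zeta_{0i}=0\text{ for all }i\},$$
and $F_0$ depends only on the coordinates of $\mathcal Z$. We claim that, for large $K$, both $\Phi\circ F_1$ and $\Phi\circ F_2$ have surjective differential at some $\xi^*\in\mathcal Z$.

Let $Dg_{p,[j]}$ be the Jacobian matrix of the leading $j\times j$ block of $g_p$. It does not depend on $T$. For a nonnegative definite matrix $C$ indexed by the entries of $(Z,T)$, put
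$$\mathcal J_{j,p}(Z,C)=w_j^{-1}\det\big(Dg_{p,[j]}\,C\,Dg_{p,[j]}^\top\big).$$

This polynomial has bounded coefficients. To see this, note that a column of $Dg_{p,[j]}$ belonging to $T$ carries the factor $s$. A column belonging to row $l$ of $Z$ has the form $\lambda_l(h_lx^\top+xh_l^\top)$, where $h_l$ depends only on that row. For $i\le j$, the columns belonging to the first $i$ rows thus span a space of dimension at most $j+(j-1)+\dots+(j-i+1)$. So each nonzero maximal minor is a fixed polynomial times a number at most $\prod_is_{i-1}^{j-i+1}=w_j^{1/2}$. The Cauchy–Binet formula gives the assertion.

Pass to limits $\mathcal J_{j,p}\to\mathcal J_j$. Each $\mathcal J_j$ is increasing and homogeneous in $C$, and (8) becomes
$$\det\Gamma(\Phi_{[j]}\circ F_k)=\mathcal J_j\{Z,\Gamma(F_k)\}\prod_{i<j}(\Phi_{ii}\circ F_k)^{2(j-i)}.\tag{15}$$

We next compare $\Gamma_k^\circ(Z,T)$ with $\Gamma(F_k)$ at $z_0=0$. The entries of $\Gamma_k^\circ(Z,T)$ that involve $Z$ are constant or linear in $z$, and they converge in $L^2$. The other entries are sums of terms $z_i^\top M^\top M'z_{i'}$, where $M$ and $M'$ are among the $M_{kk'}$. The products $M^\top M'$ converge in Hilbert–Schmidt norm, so the centered parts of these terms converge in $L^2$. Nonzero means occur only on the diagonal, where $\|M_{kk'}\|_F^2\to\|M_{kk'}^\infty\|_F^2+v_{kk'}$.

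Consequently, in probability,
$$\Gamma_k^\circ(Z,T)\to C_k+E_k\quad(p\to\infty),\qquad\Gamma(F_k)|_{z_0=0}\to C_k+E_k'\quad(K\to\infty).$$
Here $C_k\succeq0$ is formed from the $z$-gradients with coefficients $L^\infty$ and $M^\infty$. The matrices $E_k$ and $E_k'$ are diagonal and supported on the entries of $T$. With $v=v_{k_ik_{i'}}$, their entries at $T_{ii'}$ are at most $2v$ and exactly $v$ when $i\ne i'$. They are at most $4v$ and exactly $2v$ when $i=i'$. Thus $0\preceq E_k\preceq2E_k'$.

By (13), $\mathcal J_j(Z,C_k+E_k)>0$ almost surely for $k=0$, $j<n$, and for $k\in\{1,2\}$, $j=n$. The same then holds with $E_k'$ in place of $E_k$. So, for large $K$, none of the corresponding polynomials $\mathcal J_j\{Z,\Gamma(F_k)\}$ vanishes identically on $\mathcal Z$.

Apply (15) with $k=0$, successively for $j=1,\dots,n-1$. At each stage $\Phi_{[j]}\circ F_0$ has full rank somewhere, so $\Phi_{jj}\circ F_0$ is not the zero polynomial. Choose $\xi^*\in\mathcal Z$ outside the zero sets of these finitely many polynomials. Then (15) with $j=n$ proves the claim.

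**Step 4: overlap.** Put $y^*=\Phi(F_1(\xi^*))=\Phi(F_2(\xi^*))$. By the inverse function theorem, there is a ball $O$ around $y^*$ with the following property. Every map that is sufficiently close in $C^1$ near $\xi^*$ to $\Phi\circ F_1$ or to $\Phi\circ F_2$ attains each point of $O$ at a regular point.

Give weight 1 to $z$ and $Z$, weight 2 to $\zeta$ and $T$, and weight $2i$ to $P_{li}$. Write $\beta\cdot x$ for the dilation that multiplies each coordinate of weight $u$ by $\beta^u$. Both $F_k$ and $\Phi$ commute with these dilations.

Let $\eta$ collect the coordinates of the $z_i$ beyond the $K$th. Given $\eta$, the limit $(Z^\infty,T^\infty)$ equals $F_k(\xi)$ plus terms of lower weight with almost surely finite coefficients. Hence, for almost every $\eta$,
$$\beta^{-1}\cdot\Phi\{(Z^\infty,T^\infty)(\beta\cdot\xi,\eta)\}\longrightarrow\Phi(F_k(\xi))\qquad(\beta\to\infty),$$
coefficientwise in $\xi$.

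Fix a large $\beta$. For both $k=1,2$, with positive probability over $\eta$, each point of $\beta\cdot O$ is attained at a regular point of $\xi\mapsto\Phi(Z^\infty,T^\infty)$. Let $A\subset\beta\cdot O$ have positive Lebesgue measure. Near a regular preimage of a density point of $A$, the map is a projection in local coordinates. So the preimage of $A$ has positive Gaussian measure, and $\nu_k(A)>0$.

It follows that $\nu_1$ and $\nu_2$ are not mutually singular, and that both satisfy condition (b) of Lemma A.2. Therefore $P$ converges in total variation in both models, to absolutely continuous limits. In particular, $P$ determines $\mathbf D$ with probability tending to one. We conclude that
$$\varepsilon^*\longrightarrow\tfrac12\{1-d_{\rm TV}(\nu_1,\nu_2)\}>0.\qquad∎$$

### A.3 Proof of Theorem 3.2

In view of Theorem 3.1, all three parts follow from the two claims below, applied along subsequences.

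*Claim 1. If $\tilde s_i\asymp s_i$ for $i<n-1$, then $\Delta_{\rm shape}$ is bounded.*

Let $j<n$. By Lemma A.1(ii), $e_j(\Sigma_1\Sigma_2)\asymp q_j^2$ and $e_j(\Sigma_k^2)\le q_j^2$. The Cauchy–Schwarz inequality for exterior powers gives $e_j(\Sigma_1\Sigma_2)^2\le e_j(\Sigma_1^2)e_j(\Sigma_2^2)$. Hence $e_j(\Sigma_k^2)\asymp q_j^2$ as well. By the log-concavity in Lemma A.1(iv), $h_{\Sigma_k}(a,b)\gtrsim q_j^2$ whenever $a+b=j$.

For $W$ of any type $(a,b)$ with $a+b<n$, repeated use of (6) now yields
$$\det\Gamma(W^\top W)\ge\prod_{j\le a+b}\det(W_{[j]}^\top\Sigma_{k_j}W_{[j]})\gtrsim_Pw_{a+b}.$$

*Claim 2. If $\Delta_{\rm shape}$ is bounded, $j\le\min(n_1,n_2)$ and $2j<n$, then $\tilde s_{j-1}\asymp s_{j-1}$.*

Let $W=[W^{(1)},W^{(2)}]$ have type $(j,j)$. The least singular values of $\Sigma_2^{1/2}W^{(1)}$ and $\Sigma_1^{1/2}W^{(2)}$ are $\lesssim_P\tilde s_{j-1}$. Let $c_1$ and $c_2$ be corresponding unit right singular vectors. Let $A$ be symmetric, with zero diagonal blocks and off-diagonal block $c_1c_2^\top$.

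At this $A$, the form (3) is $\lesssim_P\tilde s_{j-1}^2$. By Lemma A.3(ii) for the types $(j,j)$ and $(j,0)$, it is also
$$\gtrsim_P\|\Sigma^{1/2}W^{(1)}c_1\|^2\gtrsim_Ps_{j-1}^2.\qquad∎$$

### A.4 Proof of Theorem 4.1

Put $\theta_{tk}=\frac12\log\mathbb E_kf_t(Y)^2$. By Lemma A.1(i), $a_{tk}=\theta_{tk}+O_P(1)$. Under $\mathbb P_k$, also $\log|f_t(Y)|=\theta_{tk}+O_P(1)$. The errors therefore vanish if $\max_t|\theta_{t1}-\theta_{t2}|\to\infty$. Suppose that this maximum is bounded along a subsequence. We show that $\kappa_j$ is bounded along it.

Let $\Sigma_+=\Sigma+\mu\mu^\top$, the second moment matrix of a between-class difference. The statistics $f_1,\dots,f_{2j}$ change the columns of $R$ and $R'$, one at a time, from within-class to between-class differences. Multiplying the successive ratios of second moments and using Lemma A.1(iii), we obtain
$$e_j(\Sigma_+^2)\lesssim e_j(\Sigma_1\Sigma_2).$$
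Since $\tilde s_i\le s_i\le s_i(\Sigma_+)$, Lemma A.1(ii) shows that these three quantities are comparable for each $i<j$.

Fix $i<j$ with $\Pi_i\mu\ne0$, and compress $\Sigma_++s_iI$ to ${\rm span}(u_1,\dots,u_i,\Pi_i\mu)$. Bounding its determinant from below and from above gives
$$\|\Pi_i\mu\|^2\prod_{l\le i}(\lambda_l+s_i)\le\prod_{l\le i+1}\{\sigma_l(\Sigma_+)+s_i\}\lesssim q_{i+1}.$$
As $\lambda_l+s_i\asymp s_{l-1}$ for $l\le i$, it follows that $\|\Pi_i\mu\|^2\lesssim s_i$.

It remains to bound the traces. Write $\det([R_0,v]^\top[R_0',v'])=v^\top Mv'$ and $\chi=\det(R_0^\top R_0')$. Then $M-\chi I$ has rank at most $j-1$. By Lemma A.1(iii),
$$\mathbb E\chi^2\asymp q_{j-1}^2,\qquad\mathbb E\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2\lesssim q_j^2,\qquad\mathbb E(\mu^\top M\mu)^2\lesssim q_j^2.$$
Under $\mathbb P_1$, the statistic $f_0(Y)$ is centered given $M$, so $\mathbb E_1f_0^2\lesssim q_j^2$. By our supposition, $\mathbb E_2f_0^2\lesssim q_j^2$ too. Hence
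$$\mathbb E_2(f_0\mid R_0,R_0')={\rm tr}\,M(\Sigma_2-\Sigma_1)+\mu^\top M\mu=O(q_j).$$

The matrix $M-\chi\Pi_{j-1}$ has rank less than $2j$, and $-\Sigma\preceq\Sigma_2-\Sigma_1\preceq\Sigma$. Therefore
$$|{\rm tr}\,(M-\chi\Pi_{j-1})(\Sigma_2-\Sigma_1)|\le\sqrt{2j}\,\big(\|\Sigma^{1/2}M\Sigma^{1/2}\|_F+|\chi|s_{j-1}\big)=O(q_j).$$
Combining the last two displays gives $|{\rm tr}\,\Pi_{j-1}(\Sigma_2-\Sigma_1)|\lesssim q_j/q_{j-1}=s_{j-1}$. Replacing $\Pi_{j-1}$ by $\Pi_i$, for $i<j$, changes the trace by at most $j\lambda_{i+1}\le js_i$. Thus $\kappa_j$ is bounded.

The last assertion of the theorem follows from Theorem 3.2(i). ∎

### A.5 Proof of Theorem 5.1

Under (4), $s_i\asymp p$ for $i<m$ and $s_i\asymp p^{1/2}$ for fixed $i\ge m$. Every $\delta_i$ is $O(p)$. For $i\ge m$,
$$\delta_i\le\delta_m=\|P_{\mathcal U^\perp}\mu\|^2+(p-m)|\tau_1^2-\tau_2^2|.$$
So $\Delta_{\rm mean}+\Delta_{\rm tail}\to\infty$ exactly in case (i). We show that $\Delta_{\rm shape}$ diverges in cases (ii) and (iii) and is bounded otherwise.

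Let $j=a+b$, and write $W=p^{1/2}H+N$, where the columns of $H$ and $N$ are independent with covariances $\Theta_{k_i}$ and $\tau_{k_i}^2I$. Uniformly in $A$, the form (3) is comparable in probability to
$$p^2\sum_i\|\Theta_{k_i}^{1/2}HA_{\cdot i}\|^2+p\|A\|_F^2.$$
The rank of the first term is almost surely the dimension $r_{a,b}$ of the set of Gram matrices of $a$ vectors in $\mathcal U_1$ and $b$ vectors in $\mathcal U_2$. Thus $J_{a,b}\asymp p^{j(j+1)/2+r_{a,b}}$.

Also $w_j\asymp p^{j(j+1)/2+r_j}$, where $r_j=\sum_{0\le i<\min(m,j)}(j-i)$ is the dimension of the set of Gram matrices of $j$ arbitrary vectors in $\mathcal U$. Hence $\Delta_{\rm shape}$ diverges if $r_{a,b}<r_{a+b}$ for some admissible type, and is bounded otherwise.

In case (ii), $m_k+1$ vectors of class $k$ are linearly dependent, while $m_k+1$ generic vectors in $\mathcal U$ are not. So the dimension drops.

Suppose that (ii) fails and $n_1>m_1$. Then $\mathcal U_1=\mathcal U$, and either $\mathcal U_2=\mathcal U$ or $b\le m_2$. Any configuration in $\mathcal U$ can be rotated so that its last $b$ vectors lie in $\mathcal U_2$, so there is no drop. The case $n_2>m_2$ is symmetric.

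Finally, let $n_1\le m_1$ and $n_2\le m_2$. Two pairs of subspaces of dimensions $a$ and $b$ are congruent if and only if they have the same principal cosines $\hat\gamma_1\ge\dots\ge\hat\gamma_{\min(a,b)}$. For uniformly random subspaces of $\mathcal U$, the first $(a+b-m)_+$ cosines equal 1. The others have a positive joint density on the strictly ordered region of the open unit cube.

For subspaces of $\mathcal U_1$ and $\mathcal U_2$, the cosines are the singular values of an $a\times b$ compression of an $m_1\times m_2$ matrix with singular values $\gamma_i$. By the interlacing theorem of Thompson (1972) and its converse, in their real form, the attainable ordered sequences are exactly those with
$$\gamma_i\ge\hat\gamma_i\ge\gamma_{i+g},\qquad g=m_1+m_2-a-b.$$
Exactly $m_1+m_2-m$ of the $\gamma_i$ equal 1, so the same first $(a+b-m)_+$ cosines are forced to equal 1. The remaining cosines fill a set with nonempty interior unless $\gamma_i=\gamma_{i+g}<1$ for some $i\le\min(a,b)$. In that event one of them is constant.

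Hence $r_{a,b}<r_{a+b}$ exactly when such an $i$ exists. The condition is weakest for the types $(n_1,n_2-1)$ and $(n_1-1,n_2)$, which together give (iii). ∎
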